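# The Worst-Case Complexity of the Regularized Euclidean Residual Algorithm with Truncated Krylov Steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Regularized Euclidean Residual method of Bellavia, Cartis, Gould, Morini and Toint (2010) is studied, in exact arithmetic, on systems of $m\le n$ equations whose Jacobian is Lipschitz continuous and uniformly of full rank. With exact steps, the residual is halved within $O(h)$ successful iterations, where $h\ge1$ bounds the scaled initial residual, whatever the condition number $\kappa$ of the Jacobian. This bound is shown to fail when the Krylov subproblem solver is stopped by a relative gradient tolerance $\tau\le0.1$, as in the published implementation. The bound then becomes $O(h+\sqrt{\tau\kappa h})$. For the usual updates of the regularisation parameter, this order is attained by square systems in four variables whenever $\tau\kappa/h$ is large enough. In higher dimensions the examples also require of the order of $\kappa(\tau\kappa h)^{1/4}$ inner iterations.

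**Keywords:** Systems of nonlinear equations, nonlinear least-squares, inexact Gauss-Newton methods, worst-case complexity, lower bounds.

## 1 Introduction

Large systems of nonlinear equations

$$F(x)=0,\qquad F:\mathbb R^n\to\mathbb R^m,\quad m\le n, \tag{1.1}$$

are often solved by Gauss-Newton methods in which a Krylov process minimizes each model approximately. The process is typically stopped once the model gradient has fallen by a fixed factor. We determine how many outer iterations this practice can cost.

Suppose that the Jacobian $J$ of $F$ has Lipschitz constant $2L$ and singular values in $[\varsigma,\kappa\varsigma]$, and that $L\|F(x_0)\|/\varsigma^2\le h$, where $h\ge1$. Nesterov (2007) showed that exact minimization of $\|F+Jp\|+\sigma\|p\|^2$, with $\sigma$ of the order of $L$, leads to the region of quadratic convergence in $O(h)$ iterations. This bound does not involve $\kappa$.

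Bellavia, Cartis, Gould, Morini and Toint (2010) developed this proposal into the Regularized Euclidean Residual (RER) algorithm. Their model $m_k$ may be minimized over Krylov subspaces until $\|\nabla m_k(p)\|\le\omega_k$. They prove local quadratic convergence when $\omega_k\le\kappa_\omega\sqrt{\|F(x_k)\|}$, and use a tolerance relative to $\|\nabla m_k(0)\|$ in their code. In their concluding section they ask whether Nesterov's complexity results extend to inexact steps.

For the bound just quoted, the answer depends on the stopping test. The table gives the number of successful iterations needed to halve the residual. Here $0<\tau\le0.1$, $C_0$ is a constant, and the lower bounds require a condition on the update of $\sigma$ (Assumption 4.1) which the published rule satisfies.

| Tolerance $\omega_k$ | Upper bound | Order attained when |
|---|---|---|
| $\sigma_k\Vert p\Vert$ | $O(h)$ | not considered here |
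| $\tau\Vert\nabla m_k(0)\Vert$ | $O(h+\sqrt{\tau\kappa h})$ | $\tau\kappa\ge C_0h$ |
| $\kappa_\omega\sqrt{\Vert F(x_k)\Vert}$ | $O(h+\kappa^2)$ | $\kappa^2\ge C_0h$ and $h\ge20L/\kappa_\omega^2$ |

The second row is our main result. It shows that a relative tolerance preserves Nesterov's bound if and only if $\tau=O(h/\kappa)$. Nor need a loose tolerance save linear algebra. For $h=1$ and $\tau=0.1$, our examples require of the order of $\kappa^{5/4}$ Jacobian-vector products, whereas a linear system of the same conditioning is solved to fixed relative accuracy with $O(\kappa)$ of them.

Relative tests go back to Dembo, Eisenstat and Steihaug (1982), and Gratton, Lawless and Nichols (2007) analyse their local behaviour for the Gauss-Newton method. Global bounds for inexact regularized steps are known for prescribed sequences of absolute errors (Drusvyatskiy and Paquette, 2019) and for tolerances tied to the step length (Cartis, Gould and Toint, 2011, Marumo, Okuno and Takeda, 2022). The first row of the table adapts the latter idea and is included for comparison. Yudin and Gasnikov (2026) prove lower bounds for Gauss-Newton methods that receive the whole linearization, which is a different question from the cost of truncating its solution. We are not aware of earlier bounds, upper or lower, of the order in the second row.

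Our examples use two classical devices. One is a right-hand side that reproduces itself under restarted conjugate gradients (Akaike, 1959, Forsythe, 1968), closely related to the worst-case vectors of Greenbaum (1979). The other is Hermite interpolation along a prescribed run (Cartis, Gould and Toint, 2010). The new ingredient is a pair of stiff components, refilled at each iteration by the nonlinearity, which makes the stopping test accept exactly the next-to-last Krylov iterate.

Section 2 recalls the method. The upper bounds are derived in Section 3 and the examples are built in Section 4. Section 5 concludes.

All norms are Euclidean. We write $F_k=F(x_k)$, $J_k=J(x_k)$, $r_k=\|F_k\|$, $g_k=J_k^TF_k$ and $B_k=J_k^TJ_k$.

## 2 The method

The RER model at $x_k$ is

$$m_k(p)=\phi_k(p)+\sigma_k\|p\|^2,\qquad \phi_k(p)=\sqrt{\|F_k+J_kp\|^2+\mu_k\|p\|^2}. \tag{2.1}$$

The $j$-th inner iterate $p^{(j)}$, computed by Golub-Kahan bidiagonalization, minimizes $m_k$ over

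$$\mathcal K_j=\operatorname{span}\{g_k,B_kg_k,\dots,B_k^{j-1}g_k\}.$$

We associate with it

$$\lambda^{(j)}=\mu_k+2\sigma_k\phi_k(p^{(j)}),\qquad z^{(j)}=(B_k+\lambda^{(j)}I)p^{(j)}+g_k. \tag{2.2}$$

If $\phi_k(p^{(j)})>0$, then $\nabla m_k(p^{(j)})=z^{(j)}/\phi_k(p^{(j)})$. Otherwise $\mu_k=0$ and $F_k+J_kp^{(j)}=0$, so that $z^{(j)}=0$. In both cases $z^{(j)}\perp\mathcal K_j$. We may therefore write the stopping test as

$$\|z^{(j)}\|\le\omega_k\,\phi_k(p^{(j)}). \tag{2.3}$$

It holds at the latest when $\mathcal K_j$ is invariant under $B_k$, since then $z^{(j)}=0$.

> **Algorithm 2.1: RER with truncated Krylov steps**
>
> Choose $x_0$, $\sigma_0>0$, $\bar\mu\ge0$, $0<\eta_1<\eta_2<1$, $1<\gamma_1\le\gamma_2$ and $\gamma_3>0$. For $k=0,1,\dots$, while $F_k\ne0$:
>
> **Step 1:** Set $\mu_k=\min(\bar\mu,\gamma_3r_k)$. Let $j_k$ be the first $j\ge1$ satisfying (2.3), and set $p_k=p^{(j_k)}$.
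>
> **Step 2:** Set $\rho_k=(r_k-\|F(x_k+p_k)\|)/(r_k-m_k(p_k))$.
>
> **Step 3:** If $\rho_k\ge\eta_1$, the iteration is *successful* and $x_{k+1}=x_k+p_k$. Otherwise $x_{k+1}=x_k$.
>
> **Step 4:** Choose $\sigma_{k+1}$ in $(0,\sigma_k]$ if $\rho_k\ge\eta_2$ (*very successful*), in $[\sigma_k,\gamma_1\sigma_k]$ if $\eta_1\le\rho_k<\eta_2$, and in $[\gamma_1\sigma_k,\gamma_2\sigma_k]$ otherwise.

The formula for $\mu_k$ agrees with the recurrence of Bellavia et al. (2010) when their $\mu_0$ is at most $\gamma_3r_0$. We are mainly concerned with the tolerance

$$\omega_k=\tau\|\nabla m_k(0)\|=\tau\|g_k\|/r_k,\qquad 0<\tau\le0.1, \tag{2.4}$$

and with the following class of problems.

**Assumption 2.1** *We have $m\le n$, and $J$ is Lipschitz continuous with constant $2L$, where $L\ge\max(\sigma_0,\gamma_3)$. The $m$ singular values of $J(x)$ lie in $[\varsigma,\kappa\varsigma]$, with $\varsigma>0$, whenever $\|F(x)\|\le r_0$. Finally, $h\ge\max(1,Lr_0/\varsigma^2)$.*

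The published implementation uses (2.4) with $\tau$ replaced by $\min(0.1,\|\nabla m_k(0)\|^{1/2})$. Since $\|\nabla m_k(0)\|\ge\varsigma$, this factor equals $0.1$ whenever $\varsigma\ge0.01$.

**Lemma 2.1** *Suppose that Assumption 2.1 holds. Then $\sigma_k\le\gamma_2L$, and every inner iterate satisfies $\phi_k(p^{(j)})\le r_k$ and $\lambda^{(j)}\le c_\lambda Lr_k$, where $c_\lambda=1+2\gamma_2$.*

**Proof.** We have

$$\|F(x_k+p)-F_k-J_kp\|\le L\|p\|^2. \tag{2.5}$$

Hence $\sigma_k\ge L$ implies $\rho_k\ge1$ and $\sigma_{k+1}\le\sigma_k$, which gives the first claim by induction. The others follow from $\phi_k(p^{(j)})\le m_k(p^{(j)})\le m_k(0)=r_k$ and (2.2). □

Replacing $F(x)$ by $aF(bx)$, with $a,b>0$, multiplies $\varsigma$ by $ab$ and $L$ by $ab^2$. If $\sigma_k$ and $\gamma_3$ are multiplied by $ab^2$, $\bar\mu$ by $a^2b^2$ and $\omega_k$ by $ab$, then runs of the algorithm are mapped to runs, and $\kappa$, $h$ and $\tau$ are unchanged. We may thus give $\varsigma$ and $L$ any convenient values in the proofs.

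## 3 Global Complexity Analysis

In this section $C$ denotes constants depending only on $\eta_1$ and $\gamma_2$, and the proofs use the scaling $\varsigma=L=1$, so that $r_0\le h$. We write $\Delta_k=r_k-r_{k+1}$.

We first show that a Krylov step decreases the model in proportion to its length, however early it is truncated.

**Lemma 3.1** *Suppose that $F_k\neq0$ and that the $m$ singular values of $J_k$ lie in $[1,\kappa]$. Let $\dim\mathcal K_j=j$ and $p=p^{(j)}$, let $z$ and $\lambda$ be given by (2.2), and let $D=-g_k^Tp$. Then*

$$r_k\|p\|\le D\le2r_k\big(r_k-m_k(p)\big) \tag{3.1}$$

*and*

$$D\ge\frac{r_k^2-\|z\|^2}{1+\lambda}. \tag{3.2}$$

**Proof.** Let $A$ be the restriction of $B_k+\lambda I$ to the range of $J_k^T$. Its spectrum lies in $[1+\lambda,\kappa^2+\lambda]$. Let $y_0=0,y_1,\dots,y_\nu=-A^{-1}g_k$ be the conjugate-gradient iterates for $Ay=-g_k$, and put

$$z_i=Ay_i+g_k,\qquad D_i=-g_k^Ty_i=y_i^TAy_i.$$

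Since $z\perp\mathcal K_j$, we have $p=y_j$. Direct expansion and the singular-value decomposition give, respectively,

$$D_\nu-D_i=z_i^TA^{-1}z_i,\qquad \frac{r_k^2}{1+\lambda}\le D_\nu\le\frac{\kappa^2r_k^2}{\kappa^2+\lambda}. \tag{3.3}$$

This proves (3.2). It also shows that $D_i$ is non-decreasing, because $D_\nu-D_i$ is the squared $A$-norm of the error in $y_i$.

The vectors $z_0,\dots,z_{l-1}$ form an orthogonal basis of $\mathcal K_l$ (Hestenes and Stiefel, 1952). For $i<l$,

$$z_i^Ty_l=y_i^T(z_l-g_k)+g_k^Ty_l=D_i-D_l.$$

Therefore

$$\frac{\|y_l\|^2}{D_l^2}=\sum_{i<l}\frac{(1-D_i/D_l)^2}{\|z_i\|^2},$$

which is non-decreasing in $l$. Since $(1+\lambda)\|y_\nu\|^2\le D_\nu$, we deduce that

$$\frac{\|p\|^2}{D^2}\le\frac{\|y_\nu\|^2}{D_\nu^2}\le\frac1{(1+\lambda)D_\nu}\le\frac1{r_k^2}.$$

This is the first part of (3.1).

For the second, strong convexity of $m_k$ on $\mathcal K_j$ gives

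$$r_k-m_k(p)\ge\sigma_k\|p\|^2. \tag{3.4}$$

Expanding (2.1) and using (2.2), we find that $m_k(p)^2=r_k^2-D+\sigma_k^2\|p\|^4$. Hence

$$D\le r_k^2-m_k(p)^2+(r_k-m_k(p))^2=2r_k(r_k-m_k(p)).\qquad\square$$

It follows that $\|p_k\|\le2\Delta_k/\eta_1$ on successful iterations. As $\Delta_k/\sqrt{r_k}\le2(\sqrt{r_k}-\sqrt{r_{k+1}})$, summation over these iterations yields

$$\sum\|p_k\|\le\frac{2h}{\eta_1},\qquad \sum\frac{\|p_k\|}{\sqrt{r_k}}\le\frac{4\sqrt h}{\eta_1}. \tag{3.5}$$

The relative test is loose only when $\|g_k\|$ is large compared with $r_k$. We measure this by

$$G_k=\max(r_k,\,2\tau\|g_k\|).$$

**Lemma 3.2** *Suppose that Assumption 2.1 holds with $\varsigma=L=1$, that $\omega_k$ is at most the value in (2.4), and that iteration $k$ is successful. Let*

$$t_k=4\tau\Big[(c_\lambda+2)\|p_k\|+\kappa\|p_k\|^2/r_k\Big].$$

*Then $G_{k+1}\le G_k$ if $G_{k+1}=r_{k+1}$, and $G_{k+1}\le\frac12(1+t_k)G_k$ otherwise.*

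**Proof.** The first case follows from $r_{k+1}\le r_k\le G_k$. For the second, let $d=F_{k+1}-F_k-J_kp_k$, and let $z$ and $\lambda$ correspond to $p_k$. Then

$$g_{k+1}=z-\lambda p_k+J_k^Td+(J_{k+1}-J_k)^TF_{k+1}.$$

By (2.3), (2.5) and Lemma 2.1,

$$\|g_{k+1}\|\le\tau\|g_k\|+(c_\lambda+2)r_k\|p_k\|+\kappa\|p_k\|^2.$$

Multiplying by $2\tau$ gives $G_{k+1}\le(\tau+t_k/2)G_k$. □

**Theorem 3.3** *Suppose that Assumption 2.1 holds and that $\omega_k$ is at most the value in (2.4). Then, for $0<\epsilon<r_0$, the number of successful iterations with $r_k>\epsilon$ is at most*

$$C\Big[h+\sqrt{\tau\kappa h}+\log(r_0/\epsilon)\Big].$$

**Proof.** Consider the first $N$ such iterations.

If $G_k=r_k$, then $\|z^{(j_k)}\|\le\tau\|g_k\|\le r_k/2$, and Lemma 3.1 gives

$$\Delta_k\ge\frac{3\eta_1r_k}{8(1+c_\lambda r_k)}. \tag{3.6}$$

Such an iteration decreases $\Psi(r_k)=c_\lambda r_k+\log r_k$ by at least $3\eta_1/8$. There are thus at most $1+\frac8{3\eta_1}[c_\lambda h+\log(r_0/\epsilon)]$ of them.

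Let $N'$ count the remaining iterations, for which $G_k>r_k$. Unsuccessful iterations leave $G_k$ unchanged. Applying Lemma 3.2 to the first $N-1$ successful iterations, we obtain

$$(N'-1)\log2\le\log(G_0/\epsilon)+\sum\log(1+t_k).$$

Since $\log(1+u^2)\le u$ for $u\ge0$,

$$\log(1+t_k)\le4\tau(c_\lambda+2)\|p_k\|+2\sqrt{\tau\kappa}\,\|p_k\|/\sqrt{r_k}.$$

By (3.5), the sum is at most $C(h+\sqrt{\tau\kappa h})$. Finally, $G_0\le(1+2\tau\kappa)r_0$ and $\log(1+2\tau\kappa)\le\sqrt{2\tau\kappa h}$. □

All iterations are successful if $\sigma_k\ge L$ throughout. More generally, suppose that $\sigma_{k+1}\ge\gamma_0\sigma_k$ for some $\gamma_0\in(0,1]$. Lemma 2.1 then shows that at most $[N\log(1/\gamma_0)+\log(\gamma_2L/\sigma_0)]/\log\gamma_1$ unsuccessful iterations precede the $N$-th successful one.

We next count inner iterations. We set aside the successful iterations with $r_k>r_0/2$ and $m_k(p_k)<\frac34r_k$. Each has $\Delta_k\ge\eta_1r_0/8$, so there are at most $8/\eta_1$ of them.

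**Theorem 3.4** *Suppose that Assumption 2.1 and (2.4) hold. Let $\mathcal S$ be the set of successful iterations with $r_k>r_0/2$ and $m_k(p_k)\ge\frac34r_k$, and let $N_*=h+\sqrt{\tau\kappa h}$. Then*

$$\sum_{k\in\mathcal S}j_k\le C\big(N_*+\kappa\sqrt{N_*}\big)\log(4\kappa/\tau).$$

**Proof.** Let $k\in\mathcal S$ with $i=j_k-1\ge1$, and use the notation of Lemma 3.1 for $p=p^{(i)}$. By (3.4), $\phi_k(p)\ge2m_k(p)-r_k\ge r_k/2$. As $p$ fails (2.3), we have $\|z\|>\tau r_k/2$.

The Chebyshev bound for conjugate gradients (see Greenbaum, 1997, §3.1) gives

$$D_\nu-D\le\frac{D_\nu}{\cosh^2u},\qquad u=2i\sqrt{\frac{1+\lambda}{\kappa^2+\lambda}}.$$

With (3.3), this yields $\|z\|\le\kappa r_k/\cosh u$. Hence $u\le\ell=\log(4\kappa/\tau)$, and $\tanh u\ge u/(1+u)\ge u/(2\ell)$. Therefore

$$\frac{2r_k\Delta_k}{\eta_1}\ge D\ge D_\nu\tanh^2u\ge\frac{r_k^2\,i^2}{(\kappa^2+\lambda)\ell^2}.$$

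Summing, we find that $\sum_{\mathcal S}(j_k-1)^2\le4\ell^2(\kappa^2+c_\lambda h)/\eta_1$. Theorem 3.3 gives $|\mathcal S|\le CN_*$, and the Cauchy-Schwarz inequality completes the proof. □

For comparison, a tolerance proportional to the step, of the kind used by Marumo et al. (2022), removes $\kappa$ from the count of outer iterations.

**Theorem 3.5** *Suppose that Assumption 2.1 holds and that each step is an inner iterate with $\|z^{(j_k)}\|\le\sigma_k\|p_k\|\phi_k(p_k)$. Then the number of successful iterations with $r_k>\epsilon$ is at most $C\big[h+\log\log\big(4+\varsigma^2/(L\epsilon)\big)\big]$.*

**Proof.** Consider a successful iteration, and let $z$ and $\lambda$ correspond to $p_k$. If $\|z\|\le r_k/2$, then (3.6) holds. Otherwise $\|p_k\|>1/(2\gamma_2)$, and so $\Delta_k\ge\eta_1/(4\gamma_2)$. In both cases $\Psi(r_k)$ falls by a fixed amount.

Moreover, (3.1) gives $\|p_k\|\le2r_k$, and $\|F_k+J_kp_k\|\le\|J_k^T(F_k+J_kp_k)\|=\|z-\lambda p_k\|$. Thus

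$$r_{k+1}\le\|z-\lambda p_k\|+\|p_k\|^2\le C'r_k^2,\qquad C'=2(\gamma_2+c_\lambda)+4.$$

At most $Ch$ successful iterations bring $r_k$ below $1/(2C')$, after which each of them at least squares $C'r_k$. □

## 4 Sharpness of the Bounds

We now show that the term $\sqrt{\tau\kappa h}$ is attained. The idea is as follows.

Two components, with singular values $1$ and $\sqrt\beta$, zigzag as under steepest descent. The steps have length of order $h/\beta$, and of the order of $\beta$ of them are needed. The stopping test accepts such poor steps if the gradient is about $1/\tau$ times larger than these two components alone would make it. A residual of order $h/(\tau\kappa)$ in the stiffest directions achieves this. The nonlinearity can restore such a residual after every step if $(h/\beta)^2\gtrsim h/(\tau\kappa)$, which allows $\beta$ to be of order $\sqrt{\tau\kappa h}$.

In the constructions we use the scaling $L=1$, $\varsigma=\frac12$, so that $\sigma_0,\gamma_3\le1$. The number $\delta>0$ is small and will depend only on $\eta_2$. The constants implied by $O(\cdot)$ in the lemmas and proofs of this section are absolute.

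### 4.1 The spectrum and the step

Suppose that

$$h\ge1,\qquad \tau\kappa\ge\delta^{-4}h,\qquad 4\le n\le3+\frac{\kappa}{8(\tau\kappa h)^{1/4}}. \tag{4.1}$$

For small $\delta$, the first two conditions imply that $n=4$ satisfies the third. Let

$$\beta=\delta\sqrt{\tau\kappa h},\qquad K=\kappa^2/16,\qquad M=n-3.$$

Then

$$h/\delta\le\beta\le\tau\kappa,\qquad 1\le M^2\le\delta K/(4\beta). \tag{4.2}$$

At every iterate the Jacobian will be $S=\operatorname{diag}(\sqrt{b_1},\dots,\sqrt{b_n})$, where

$$b_1=1,\quad b_2=\beta,\quad b_{i+2}=\frac K4\sin^2\frac{i\pi}{2M}\ \ (1\le i<M),\quad b_{n-1}=\frac K2,\quad b_n=K.$$

By (4.2), $b_{i+2}\ge i^2\beta/\delta$ for $1\le i<M$, and $K\ge4\beta/\delta$. Thus the $b_i$ increase and

$$\sum_{i\ge3}\beta/b_i=O(\delta). \tag{4.3}$$

Let $c_i=\prod_{l\ne i}(b_l-b_i)^{-1}$, whose sign is $s_i=(-1)^{i-1}$, and let $w_i=|c_i|/c_1$. Up to a common sign, the $c_i$ are the coefficients of a divided difference of order $n-1$. Hence $\sum_ic_iP(b_i)=0$ for every polynomial $P$ of degree at most $n-2$. If no component of $g$ vanishes, the Krylov subspace generated by $S^2$ and $g$ therefore satisfies

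$$\mathcal K_{n-1}^\perp=\operatorname{span}\{(s_iw_i/g_i)_{i=1}^n\}. \tag{4.4}$$

**Lemma 4.1** *We have $w_1=1$, $w_2=1+O(\delta)$ and $\sum_{i\ge3}w_i=O(\delta)$.*

**Proof.** The estimate of $w_2=\prod_{l\ge3}(b_l-1)/(b_l-\beta)$ follows from (4.3). For $i\ge3$,

$$w_i\le\frac{\beta}{b_i-\beta}\prod_{l\ge3,\ l\ne i}\frac{b_l}{|b_l-b_i|}.$$

By (4.3), it suffices to bound the product by an absolute constant.

If $i\ge n-1$, the factors with $l\le n-2$ are at most 1, and the remaining one is at most 2.

If $3\le i\le n-2$, the factors with $l\ge n-1$ contribute at most $8/3$. The points $u_l=1-8b_l/K$, $3\le l\le n-2$, are the zeros of the Chebyshev polynomial of the second kind $U_{M-1}$. Since $U_{M-1}(1)=M$ and $|U_{M-1}'(u_i)|=M/(1-u_i^2)$, the other factors contribute

$$\frac{U_{M-1}(1)}{(1-u_i)\,|U_{M-1}'(u_i)|}=1+u_i\le2.\qquad\square$$

We split the indices into $\mathcal L=\{1,\dots,n-2\}$ and $\mathcal T=\{n-1,n\}$. We seek a residual whose components in $\mathcal L$ are reproduced by the step $p^{(n-1)}$, up to signs and a common factor $1-\alpha$.

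For $\lambda\in[0,h]$, let $a_i=b_i+\lambda$, and put

$$W_{n-1}=8,\qquad W_n=3/\tau^2-10.$$

Define $\alpha=\alpha(\lambda)$ by

$$\alpha\left[\sum_{i\in\mathcal L}\frac{w_i}{b_i}+\sum_{i\in\mathcal T}\frac{w_i^2a_1}{W_ia_i}\right]=\sum_{i\in\mathcal L}\frac{(1-s_i)w_i}{b_i}+\sum_{i\in\mathcal T}\frac{w_i^2/W_i-s_iw_i}{a_i}. \tag{4.5}$$

Then set

$$R_i=s_i(1-\alpha)-\frac{\lambda\,[1-s_i(1-\alpha)]}{b_i}\qquad(i\in\mathcal L). \tag{4.6}$$

In particular $R_1=1-\alpha a_1$. The remaining quantities, $W_i$ for $i\in\mathcal L$ and $R_i$ for $i\in\mathcal T$, are defined by

$$R_iW_i=s_iw_iR_1\qquad(1\le i\le n). \tag{4.7}$$

**Lemma 4.2** *For $\lambda\in[0,h]$, all the $W_i$ are positive, $W_1=1$, and*

$$\alpha=\frac{2+O(\delta)}\beta,\quad W_2=1+O(\delta),\quad\sum_{i=3}^{n-2}W_i=O(\delta),\quad\frac{d\log W_i}{d\lambda}=O(1/\beta). \tag{4.8}$$

*Furthermore, let $f$ satisfy $f_1=\xi>0$ and $f_i^2=\xi^2W_i/b_i$, and define*

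$$g=Sf,\qquad p_i=-(1-R_i)g_i/a_i,\qquad z=(S^2+\lambda I)p+g.$$

*Then:*

*i) $p\in\mathcal K_{n-1}$, $z\perp\mathcal K_{n-1}$ and $\|z\|^2=(2+O(\delta))\xi^2$.*

*ii) $(f+Sp)_i=s_i(1-\alpha)f_i$ for $i\in\mathcal L$, while $|(f+Sp)_i|\le|f_i|=O(\xi/(\tau\kappa))$ for $i\in\mathcal T$.*

*iii) For any $\mu\in[0,h]$, both $\|f\|$ and $(\|f+Sp\|^2+\mu\|p\|^2)^{1/2}$ equal $\xi(1+O(1/\beta))$.*

**Proof.** By Lemma 4.1, the bracket in (4.5) is $1+O(\delta)$ and the right-hand side is $(2+O(\delta))/\beta$. Their derivatives with respect to $\lambda$ are $O(1/K)$ and $O(1/K^2)$, respectively. This gives the estimate of $\alpha$, and also $\alpha'=O(1/\beta^2)$.

Since $\lambda\le\delta\beta$, it follows from (4.6) that $R_i=s_i+O(\delta)$ and $R_i'=O(1/\beta)$ for $i\in\mathcal L$. Now (4.7) yields the positivity of the $W_i$ and the rest of (4.8). It also gives $R_i=O(\delta)/W_i$ for $i\in\mathcal T$.

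*i)* We have $z_i=R_ig_i$. Hence $z_ig_i=s_iw_iR_1\xi^2$, and $z\perp\mathcal K_{n-1}$ by (4.4). Moreover,

$$\|z\|^2=\xi^2\sum_iR_i^2W_i=(2+O(\delta))\xi^2.$$

Again by (4.4), $p\in\mathcal K_{n-1}$ if and only if $\sum_is_iw_i(1-R_i)/a_i=0$. The $i$-th term of this sum is

$$\frac{w_i(s_i-1+\alpha)}{b_i}\quad(i\in\mathcal L),\qquad\frac{s_iw_i}{a_i}-\frac{w_i^2(1-\alpha a_1)}{W_ia_i}\quad(i\in\mathcal T).$$

The sum therefore vanishes by (4.5).

*ii)* We have $(f+Sp)_i=f_i(b_iR_i+\lambda)/a_i$. The claims follow from (4.6) for $i\in\mathcal L$, and from $|R_i|\le1$ and the values of $W_i$ and $b_i$ for $i\in\mathcal T$.

*iii)* By (4.8), part *ii)* and $\beta\le\tau\kappa$, we have $\sum_{i\ge2}f_i^2=O(\xi^2/\beta)$. This proves the claim for $\|f\|$. Next, $p_1=-\alpha\xi$ and $|p_i|\le2|f_i|/\sqrt\beta$ for $i\ge2$. Thus $\|p\|=O(\xi/\beta)$ and $\mu\|p\|^2=O(\xi^2/\beta)$. Finally, $(1-\alpha)\xi\le\|f+Sp\|\le\|f\|$. □

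### 4.2 Where the inner iteration stops

We next verify that the algorithm selects this step.

**Lemma 4.3** *Let $0<\xi\le h/5$ and $0<\sigma_k\le1$, and prescribe the signs of $f_2,\dots,f_n$. Then there is a $\lambda\in[0,h]$ with the following property. If $F_k=f$, $J_k=S$ and (2.4) holds, then $j_k=n-1$, $p_k=p$ and $\lambda=\mu_k+2\sigma_k\phi_k(p)$, where $f$ and $p$ are as in Lemma 4.2.*

**Proof.** The quantity $\mu_k+2\sigma_k\phi_k(p)$ depends continuously on $\lambda\in[0,h]$ through $f$ and $p$. By Lemma 4.2 *iii)*, $r_k$ and $\phi_k(p)$ are at most $h/4$, so this quantity lies in $[0,h]$. We take a fixed point for $\lambda$. Then $\nabla m_k(p)=z/\phi_k(p)$, and Lemma 4.2 *i)* shows that $p=p^{(n-1)}$.

Let $T=3/\tau^2\ge300$. By (4.8), $\|g\|^2=(T+O(\delta))\xi^2$, and so

$$\tau^2\|g\|^2=(3+O(\delta))\xi^2. \tag{4.9}$$

As $\phi_k(p)/r_k=1+O(\delta)$ and $\|z\|^2=(2+O(\delta))\xi^2$, the test (2.3) holds for $j=n-1$. It remains to show that it fails for every smaller $j$.

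Let $v_0,\dots,v_{n-1}$ be the orthonormal Lanczos vectors, so that $\mathcal K_j=\operatorname{span}\{v_0,\dots,v_{j-1}\}$. Let $\pi_j$ be the square of the first component of $v_j$. These vectors form an orthogonal matrix, whence

$$\sum_{j=0}^{n-1}\pi_j=1. \tag{4.10}$$

For $1\le j\le n-1$, the vector $z^{(j)}\in\mathcal K_{j+1}\cap\mathcal K_j^\perp$ is a multiple of $v_j$. Its first component is $\xi+(1+\lambda^{(j)})p_1^{(j)}$, where $\lambda^{(j)}\le3r_k\le h$. Lemma 3.1 applies to $J_k=S$ and gives

$$\|p^{(j)}\|\le2\big(r_k-m_k(p^{(j)})\big)\le2\big(r_k-m_k(p)\big)\le2\big(r_k-\phi_k(p)\big)=O(\xi/\beta).$$

That first component is therefore $(1+O(\delta))\xi$, and

$$\pi_j\|z^{(j)}\|^2=(1+O(\delta))\xi^2\qquad(1\le j\le n-1). \tag{4.11}$$

In particular, $\pi_{n-1}=\frac12+O(\delta)$.

To compute $\pi_1$, let $E=I-S^2/K$. Then $v_1$ is proportional to $(E-\theta I)g$, where $\theta=g^TEg/\|g\|^2$. By (4.8),

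$$g^TEg=(6+O(\delta))\xi^2,\qquad\|Eg\|^2=(4+O(\delta))\xi^2.$$

Consequently

$$\pi_1=\frac{(1-6/T)^2}{4-36/T}+O(\delta).$$

The fraction lies in $[0.24,0.25]$ for all $T\ge300$. By (4.10),

$$\pi_j\le1-\pi_1-\pi_{n-1}\le0.26+O(\delta)\qquad(2\le j\le n-2).$$

Thus (4.11) gives $\|z^{(j)}\|^2\ge3.5\,\xi^2$ for $1\le j\le n-2$ when $\delta$ is small. The right-hand side of (2.3) is at most $\tau\|g\|$, so (4.9) shows that these iterates fail the test. □

### 4.3 The nonlinear system

To join successive iterations, we need some control of the choice in Step 4.

**Assumption 4.1** *On very successful iterations, $\sigma_{k+1}$ is a function of $\sigma_k$ and $g_k$. Moreover, either*

*a) $\sigma_{k+1}=\sigma_k$ on those with $\|g_k\|\ge\sigma_k$, or*

*b) $L\ge\sigma_0(\tau\kappa h)^{1/4}$.*

Case *a)* includes the choice $\sigma_k\equiv L$. It also includes the published rule $\sigma_{k+1}=\max(\min(\sigma_k,\|g_k\|),\epsilon_M)$, where $\epsilon_M\le\sigma_0$. Case *b)* covers any other function of $\sigma_k$ and $g_k$, such as halving $\sigma_k$, since $L$ may be chosen independently of $\kappa$ and $h$.

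**Theorem 4.4** *There is a $\delta>0$, depending only on $\eta_2$, with the following property. Let $0<\tau\le0.1$, let $h$, $\kappa$ and $n$ satisfy (4.1), let $L\ge\max(\sigma_0,\gamma_3)$ and $\varsigma\ge L^{2/3}$, and suppose that Assumption 4.1 holds. Then there are $F:\mathbb R^n\to\mathbb R^n$ and $x_0$ satisfying Assumption 2.1, with the singular-value bounds valid on all of $\mathbb R^n$, such that each of the first*

$$N=\left\lceil\frac\delta8\sqrt{\tau\kappa h}\right\rceil$$

*iterations of Algorithm 2.1 with (2.4) is very successful and takes $n-1$ inner iterations, and yet $\|F_N\|>\frac12\|F_0\|$.*

**Proof.** We work in the scaling $L=1$, $\varsigma=\frac12$. We first define the run and then interpolate it.

Let $\xi_0=h/5$. Given $\xi_k$ and $\sigma_k$, apply Lemma 4.3 with signs $s_i^k$. This gives $\lambda_k$, a residual $f^k$ and a step $p_k$. Set

$$\xi_{k+1}=(1-\alpha(\lambda_k))\xi_k,$$

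and let $\sigma_{k+1}$ be the value assigned after a very successful iteration with gradient $Sf^k$.

Since $\alpha\le3/\beta$ and $N=\lceil\beta/8\rceil$,

$$0.6\,\xi_0\le\xi_k\le\xi_0\qquad(0\le k\le N). \tag{4.12}$$

By Lemma 4.2 *iii)*, it follows that $\|f^0\|\le h/4=h\varsigma^2/L$ and $\|f^N\|>\frac12\|f^0\|$.

We next bound the variation of $\lambda_k$. We have $\|Sf^k\|\ge1.4\,\xi_k>\frac18=\varsigma^3/L$. This inequality is invariant under scaling, so in the original units the gradient norm exceeds $\varsigma^3/L\ge L\ge\sigma_k$. In case *a)*, $\sigma_k$ is therefore constant. In case *b)*, we have $0\le\sigma_k-\sigma_{k+1}\le\sigma_0\le\sqrt{\delta/\beta}$ in the scaled units.

By Lemma 4.2 *iii)*, the quantities $\|f^k\|$, $\mu_k$ and $\phi_k(p_k)$ change by $O(h/\beta)$ from one iteration to the next. In both cases,

$$|\lambda_{k+1}-\lambda_k|=O\big(h\sqrt{\delta/\beta}\big). \tag{4.13}$$

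For $k<N$, the nonlinearity must supply the vector

$$d_k=f^{k+1}-(f^k+Sp_k).$$

By Lemma 4.2 *ii)*, its component of index $i\in\mathcal L$ has modulus

$$\frac{\xi_{k+1}}{\sqrt{b_i}}\left|\sqrt{W_i(\lambda_{k+1})}-\sqrt{W_i(\lambda_k)}\right|,$$

which is zero for $i=1$. By (4.8) and (4.13), these components together have norm

$$O\big(h\beta^{-3/2}|\lambda_{k+1}-\lambda_k|\big)=O\big(\sqrt\delta\,h^2/\beta^2\big).$$

The two components in $\mathcal T$ are $O(h/(\tau\kappa))=O(\delta^2h^2/\beta^2)$.

The length $\ell_k=\xi_k-\xi_{k+1}$ lies between two positive absolute multiples of $h/\beta$, and $h/\beta\le\delta$. For small $\delta$ we thus have

$$\|d_k\|\le\tfrac13\ell_k^2,\qquad\ell_k\le1-\eta_2. \tag{4.14}$$

Define $\psi:\mathbb R\to\mathbb R^n$ to be zero on $[\xi_0,\infty)$, constant on $(-\infty,\xi_N]$, and such that

$$\psi(\xi_k-t\ell_k)=\psi(\xi_k)+(3t^2-2t^3)\,d_k\qquad(0\le t\le1,\ \ 0\le k<N).$$

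Then $\psi$ is continuously differentiable and $\psi'(\xi_k)=0$. By (4.14), $\psi'$ has Lipschitz constant 2 and $\|\psi'\|\le\frac12$. Writing $[x]_1$ for the first component of $x$, we set

$$F(x)=Sx+\psi([x]_1),\qquad x_0=S^{-1}f^0.$$

The Jacobian of $F$ has Lipschitz constant 2. Its singular values lie in $[\frac12,\frac\kappa4+\frac12]\subset[\frac12,\frac\kappa2]$ everywhere, so Assumption 2.1 holds.

Suppose that $k<N$, $[x_k]_1=\xi_k$ and $F_k=f^k$, as is true for $k=0$. Then $J_k=S$, and by Lemma 4.3 the algorithm computes $p_k$ in $n-1$ inner iterations. By construction, $[x_k+p_k]_1=\xi_{k+1}$ and $F(x_k+p_k)=f^{k+1}$. Finally, (3.1) and (4.14) give

$$1-\rho_k\le\frac{\|d_k\|}{r_k-m_k(p_k)}\le\frac{2\|d_k\|}{\|p_k\|}\le\tfrac23\ell_k\le1-\eta_2.$$

The iteration is very successful, and the result follows by induction. □

Taking $n=4$ shows that Theorem 3.3, with $\epsilon=r_0/2$, is sharp up to a constant factor whenever $\tau\kappa\ge\delta^{-4}h$. Outside this range its bound is $O(h)$. Taking $\tau=0.1$ and $\varsigma\ge\max(0.01,L^{2/3})$ covers the stopping test and the update of $\sigma_k$ in the published implementation.

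If we instead take the largest $n$ allowed by (4.1), the number of inner iterations is

$$N(n-1)\ge\frac{\delta}{64}\,\kappa\,(\tau\kappa h)^{1/4}.$$

By Lemma 4.2 *iii)*, all $N$ iterations belong to the set $\mathcal S$ of Theorem 3.4. That theorem is therefore sharp in the same range, up to its logarithmic factor. On these problems, at most $n$ inner iterations solve each subproblem exactly, and Theorem 3.5 then guarantees that $O(h)$ successful iterations halve the residual.

### 4.4 The absolute tolerance

We close with the tolerance used in the local convergence theory of Bellavia et al. (2010). No additional stiff components are needed, and the example is the classical zigzag of steepest descent.

**Theorem 4.5** *Let $\omega_k=\kappa_\omega\sqrt{r_k}$, where $\kappa_\omega>0$.*

*i) Under Assumption 2.1, at most $C(h+\kappa^2)$ successful iterations halve the residual, where $C$ depends only on $\eta_1$ and $\gamma_2$.*

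*ii) There is a $\delta>0$, depending only on $\eta_2$, with the following property. Let $L\ge\max(\sigma_0,\gamma_3)$ and $\varsigma\ge L^{2/3}$, let case a) of Assumption 4.1 hold, and let*

$$\max(1,20L/\kappa_\omega^2)\le h\le\delta\kappa^2/16.$$

*Then there is a system with $m=n=2$ satisfying Assumption 2.1 on which more than $\kappa^2/128$ successful iterations are needed to halve the residual.*

**Proof.** *i)* Every step is at least as good as the minimizer over $\mathcal K_1$. For such steps, Lemma 3.3 of Bellavia et al. (2010) states that

$$r_k-m_k(p_k)\ge\frac{\|g_k\|^2}{4r_k}\min\left[\frac1{2\sigma_kr_k},\frac1{\|B_k+\mu_kI\|}\right].$$

With $\varsigma=L=1$, each successful iteration thus has $\Delta_k\ge\eta_1r_k/(4(\kappa^2+2\gamma_2h))$, and the bound follows.

*ii)* We repeat the construction with $n=2$, $b_1=1$, $b_2=\beta=\kappa^2/16$, $\mathcal L=\{1,2\}$ and $\mathcal T=\emptyset$. We still have $h\le\delta\beta$. Now $w_1=w_2=1$ and $\alpha=2/(1+\beta)$, and Lemma 4.2 holds with the same proof. The fixed-point argument of Lemma 4.3 gives $p=p^{(1)}$.

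By Lemma 4.2, $\|\nabla m_k(p)\|=\sqrt2+O(\delta)\le3\varsigma$. By (4.12), $r_k\ge0.48\,h\varsigma^2/L$. The bounds in terms of $\varsigma$ and $L$ are invariant under scaling. In the original units they give

$$\kappa_\omega\sqrt{r_k}\ge\sqrt{9.6}\,\varsigma>\|\nabla m_k(p)\|,$$

so $p^{(1)}$ is accepted. The proof of Theorem 4.4, in case *a)* and with no components in $\mathcal T$, now applies with $N=\lceil\beta/8\rceil$. □

## 5 Conclusions and perspectives

For uniformly full-rank systems, Nesterov's condition-free bound does not extend to the RER algorithm with either of the Krylov tolerances of Bellavia et al. (2010). Under the assumptions and in the ranges stated above, the worst-case number of successful iterations needed to halve the residual is of order $\sqrt{\tau\kappa h}$ for the relative tolerance and $\kappa^2$ for the absolute one. A tolerance proportional to the step restores the bound and needs no knowledge of $L$, $\varsigma$ or $\kappa$.

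Our analysis assumes exact arithmetic, and the examples are fitted to the algorithm's parameters. They say nothing about how often the slowdown occurs in applications. It would be of interest to know how the count of inner iterations is affected by loss of orthogonality in the bidiagonalization, and whether the logarithm in Theorem 3.4 is necessary. Problems with nonzero residual also remain open, since Lemma 3.1 relies on full row rank.
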